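\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}_\beta}
\newcommand{\mise}{\mathrm{MISE}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\one}{\mathbf{1}}

\title{Score Caustics: The Sharp Rate and Critical Dimensions of\\ Score-Debiased Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, the worst-case mean integrated squared error of score-debiased kernel density estimation (SD-KDE) with the exact score and the Gaussian kernel. The result covers every dimension $d$, every H\"older smoothness above two, and every fixed number of Langevin steps. For sufficiently smooth densities, the squared bias at bandwidth $h$ is $h^{\min(5,13-d)}$, where the formal expansion predicts $h^8$. SD-KDE therefore improves on ordinary KDE exactly when $d\le8$, and is uniformly consistent exactly when $d\le12$. The cause is that the score step can act as a lens, focusing a region of low density onto a point. Further steps make this worse: $13$ is replaced by $9$ for two steps and by $8$ for three or more. In high dimension, one explicit, positive, real-analytic density defeats every bandwidth. Clipping the score gives the rate $n^{-5/(d+5)}$ in all dimensions, and no rule for moving the data points independently does better.
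\end{abstract}

\section{Introduction}

Kernel density estimation (KDE) with a nonnegative kernel \citep{rosenblatt,parzen} has mean integrated squared error (MISE) of order $n^{-4/(d+4)}$, however smooth the target is. Signed kernels converge faster but need not return a density. An alternative is to keep the kernel and move the data \citep{choihall,hallminnotte}.

\citet{sdkde} use the score $s=\nabla\log p$ for this purpose. Their estimator, SD-KDE, replaces each observation $x$ by $x+\frac{h^2}{2}s(x)$ and then smooths at bandwidth $h$. Their Theorem~1 states that, for a smooth density and its exact score, the MISE is $O(n^{-8/(d+8)})$. The underlying bias expansion is derived again in \citet{flash}. Since SD-KDE is one Euler--Maruyama step of the Langevin diffusion, \citet{sdkde} also suggest that several steps could remove more bias.

In this work we find how well these estimators can do when only smoothness and decay are assumed. Smoothness of $p$ does not bound the score, and observations in a region of low density may travel a distance of order one. They carry little mass. However, if mass $h^b$ arrives in one ball of radius $h$, it contributes $h^{2b-d}$ to the squared error. The main problem is to find how much mass a score step can focus, and we solve it with matching constructions and upper bounds.

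Our contributions are as follows.
\begin{enumerate}
\item We find the exact worst-case exponent of SD-KDE and of its $m$-step extension (Theorem~\ref{thm:main}). Extra steps never improve this exponent.
\item We give one positive, analytic Schwartz density for which the rate $n^{-8/(d+8)}$ fails in every dimension, and for which SD-KDE is inconsistent when $d\ge15$ (Theorem~\ref{thm:fixed}).
\item We show that one clipped score step is optimal among all rules that move the observations independently (Theorem~\ref{thm:clip}).
\end{enumerate}

\section{Method and Theoretical Results}

Let $x_1,\dots,x_n$ be i.i.d.\ with density $p$ on $\R^d$, and let $\mise(\hat p)=\E\norm{\hat p-p}_2^2$. Write $\varphi_h$ for the density of $N(0,h^2I)$. Set $s=\nabla p/p$ where $p>0$ and $s=0$ elsewhere.

\begin{algorithm}[h]
\caption{SD-KDE with $m$ Langevin steps}\label{alg}
\begin{algorithmic}[1]
\Require Observations $x_1,\dots,x_n$, score $s$, bandwidth $h$, number of steps $m$
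\State Set $T(x)=x+\frac{h^2}{2}s(x)$ and form the transition density $P(x,y)=\varphi_h(y-T(x))$
\State Return $\hat p_m=\frac1n\sum_{i=1}^nP^m(x_i,\cdot)$, where $P^m$ is the $m$-step transition density
\end{algorithmic}
\end{algorithm}

The case $m=1$ is the estimator of \citet{sdkde}, with their step size. For $\beta>2$, let $k_*$ be the largest integer smaller than $\beta$. The $C^\beta$ norm bounds the derivatives of order at most $k_*$ and the $(\beta-k_*)$-H\"older seminorms of those of order $k_*$. We work with the class
\[
\cP=\bigl\{\text{densities }p:\ \norm{e^{\sqrt{1+|x|^2}}\,p}_{C^\beta(\R^d)}\le L\bigr\},
\]
where $L$ is fixed and large enough in terms of $\beta$ and $d$. Put $\gamma=\min(\beta,5/2)$ and $\Lambda=\log(1/h)$. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C\Lambda^CB$. Constants, including a small $h_0>0$, depend only on $\beta,d,m,L$.

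\begin{theorem}[Worst-case error of Algorithm~\ref{alg}]\label{thm:main}
Let $\beta>2$ and $d,m\ge1$. Define
\[
a=\min\{2\beta,\ 5,\ 2b-d\},\qquad
b=\begin{cases}\min(2\beta,13/2),&m=1,\\ \min(\beta,9/2),&m=2,\\ \min(\beta,4),&m\ge3.\end{cases}
\]
For $h\le h_0$ and $n\ge4$,
\[
h^a+\frac1{nh^d}\ \lesssim\ \sup_{p\in\cP}\mise(\hat p_m)\ \lesssim\ h^a\Lambda^C+\frac1{nh^d}.
\]
The lower bound holds over the strictly positive Schwartz densities in $\cP$. If $a>0$, then $\inf_{h>0}\sup_{p\in\cP}\mise(\hat p_m)$ is $n^{-a/(a+d)}$ up to powers of $\log n$. If $a\le0$, it is bounded away from zero.
\end{theorem}

\begin{table}[h]
\centering
\caption{Theorems~\ref{thm:main} and~\ref{thm:clip} for any $\beta\ge9/2$. Ordinary KDE has exponent $4$.}
\medskip
\begin{tabular}{lccc}
\toprule
Estimator & Squared-bias exponent & Faster than KDE & Uniformly consistent\\
\midrule
One step (SD-KDE) & $\min(5,13-d)$ & $d\le8$ & $d\le12$\\
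Two steps & $\min(5,9-d)$ & $d\le4$ & $d\le8$\\
Three or more steps & $\min(5,8-d)$ & $d\le3$ & $d\le7$\\
Clipped score & $5$ & all $d$ & all $d$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:step}
Let $m=1$ and $d\ge9$, and replace the step size $h^2/2$ by any $\delta\in\R$. For every choice of $(h,\delta)$, the worst-case MISE over $\cP$ is $\gtrsim n^{-4/(d+4)}$.
\end{corollary}

The extremal densities in Theorem~\ref{thm:main} depend on $h$. The failure also occurs at a fixed density.

\begin{theorem}[A single analytic density]\label{thm:fixed}
Let
\[
p_*(x)\ \propto\ e^{-|x|^2}\Bigl(\sin^2(|x|^2)+\exp\bigl(-e^{|x|^2}\bigr)\Bigr),
\]
and let $b_*=7$ for $m=1$ and $b_*=5$ for $m\ge2$. Under $p_*$, for $h\le h_0$ and $n\ge4$,
\[
\mise(\hat p_m)\gtrsim\Lambda^{-C}\bigl(h^5+h^{2b_*-d}\bigr)+\frac1{nh^d},
\]
while $\mise(\hat p_m)\gtrsim1$ for $h\ge h_0$. Hence no bandwidth sequence gives the rate $n^{-8/(d+8)}$. No bandwidth sequence gives $\mise\to0$ if $d\ge15$, or if $m\ge2$ and $d\ge11$.
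\end{theorem}

\begin{theorem}[One clipped step is optimal]\label{thm:clip}
Run Algorithm~\ref{alg} with $\tilde s=s/\max(1,h|s|)$ in place of $s$. For $h\le h_0$, its MISE over $\cP$ is $\lesssim h^{2\gamma}+(nh^d)^{-1}$, which gives the rate $n^{-2\gamma/(2\gamma+d)}$.

Conversely, for every large $n$ there is a positive $p\in\cP$ such that
\[
\E\Bigl\Vert\frac1n\sum_{i=1}^n\varphi_h(\cdot-y_i)-p\Bigr\Vert_2^2\gtrsim n^{-2\gamma/(2\gamma+d)}
\]
for every $h>0$ and all i.i.d.\ $y_1,\dots,y_n$, even if $h$ and their law are chosen knowing $p$.
\end{theorem}

Section~\ref{sec:ex} proves all the lower bounds, and Section~\ref{sec:proof} proves the upper bounds.

\paragraph{Discussion.}
Theorem~\ref{thm:fixed} shows that Theorem~1 of \citet{sdkde} needs a hypothesis beyond smoothness, positivity and decay. Its proof expands the kernel about the unshifted observation, which is accurate only where the shift is small compared with $h$. Our examples do not conflict with their experiments on Gaussian mixtures, whose scores grow at most linearly.

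The converse in Theorem~\ref{thm:clip} applies to any integrator, of any order and with any number of steps, that moves each observation separately before a Gaussian KDE is formed. For $\beta\ge5/2$, the best worst-case rate of such a method is exactly $n^{-5/(d+5)}$.

\section{Examples}\label{sec:ex}

\subsection{Setup}

Let $X_0\sim p$, and define $Y_k=T(X_{k-1})$ and $X_k=Y_k+hZ_k$, with independent standard Gaussian vectors $Z_k$. The mean $q=\E\hat p_m=pP^m$ is the density of $X_m$.

\paragraph{Variance.}
Each estimator above is an average of $n$ i.i.d.\ random densities $\xi_i$ with some mean $q$. Thus $\mise=\norm{q-p}_2^2+(\E\norm{\xi_1}_2^2-\norm q_2^2)/n$. Each $\xi_i$ is a mixture of translates of $\varphi_h$, so $\norm{\xi_i}_2^2\le\norm{\varphi_h}_2^2\asymp h^{-d}$. For $n\ge4$ it follows that
\begin{equation}\label{eq:bv}
\tfrac12\norm{q-p}_2^2+\frac{\E\norm{\xi_1}_2^2-2\norm p_2^2}{n}\ \le\ \mise\ \le\ \norm{q-p}_2^2+\frac{C}{nh^d}.
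\end{equation}
The density $p_*$ belongs to $\cP$, and its score is bounded on $B(0,2)$. Started in $B(0,1)$, its chain ends within $O(h)$ of $X_0$ with probability $\gtrsim1$. By Cauchy--Schwarz, $\E\norm{\xi_1}_2^2\gtrsim h^{-d}$. This gives the variance terms in Theorems~\ref{thm:main} and~\ref{thm:fixed}.

\paragraph{Two sources of bias.}
The first is a spike. If $\PP(|Y_m|\le Ch)\ge\mu$, then $q\gtrsim\mu h^{-d}$ on $B(0,h)$. If also $p=o(\mu h^{-d})$ on that ball, then
\begin{equation}\label{eq:spike}
\norm{q-p}_2^2\gtrsim\mu^2h^{-d}.
\end{equation}
The second is that a Gaussian mixture cannot follow a deep valley. This is a consequence of the standard log-convexity of Laplace transforms.

\begin{lemma}\label{lem:three}
Let $q$ be a mixture of translates of $\varphi_{h'}$, where $h'\ge h$, and let $|v|\le h$. Then
\[
12\norm{q-p}_2\ge\bigl\Vert\bigl(p(\cdot+v)-10p-\tfrac1{10}p(\cdot+2v)\bigr)_+\bigr\Vert_2 .
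\]
\end{lemma}
\begin{proof}
We have $\varphi_{h'}(z+v)^2=e^{|v|^2/h'^2}\varphi_{h'}(z)\varphi_{h'}(z+2v)$. By Cauchy--Schwarz,
\[
q(y+v)\le\sqrt{e\,q(y)q(y+2v)}\le10q(y)+\tfrac1{10}q(y+2v).
\]
Write $p=q+(p-q)$ and apply the triangle inequality.
\end{proof}

\subsection{Three Focusing Densities}

Fix smooth cutoffs $\psi,\chi$ with values in $[0,1]$. Let $\psi=0$ on $B(0,1)$ and $\psi=1$ outside $B(0,2)$. Let $\chi=1$ on $B(0,5)$ and $\chi=0$ outside $B(0,6)$. Put $V(x)=h^{\beta+10}e^{-|x|^2/h^2}$ and
\[
p\ \propto\ \chi\bigl(\psi G+(1-\psi)V\bigr)+(1-\chi)\varphi_1 .
\]
Here $G$ is positive and smooth on $\{1/2\le|x|\le7\}$, with $C^\beta$ norm $O(1)$ there. The normalizing constant is of order one, so $p$ is a positive Schwartz density in $\cP$. On $\{2\le|x|\le5\}$ it is proportional to $G$.

On any open set where $p\propto e^{-|x|^2/h^2}$, we have $T=0$. In particular, $B(0,1)$ is a trap: given $|Y_k|\le1/2$ for some $k<m$, we have $Y_m=0$ with probability $1-o(1)$. Also $p\lesssim h^{10}$ on $B(0,1)$, so \eqref{eq:spike} applies in every case below.

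\paragraph{A ring.}
Let $G=t^2+\varepsilon^2$, where $t=|x|-3$ and $\varepsilon=h^2/6$. At $t=-\varepsilon\tau$,
\[
T(x)=\Bigl(3+t+\frac{h^2t}{t^2+\varepsilon^2}\Bigr)\frac{x}{|x|}
=\Bigl(\frac{3(\tau-1)^2}{1+\tau^2}-\varepsilon\tau\Bigr)\frac x{|x|}.
\]
The leading term has a double zero at $\tau=1$, so the map folds there. For $w\le1/4$, the shell $\Sigma_w=\{|\tau-1|\le w\}$ has volume $\asymp h^2w$. On it, $p\asymp h^4$ and $|T|\le3w^2+h^2$.

Points with $h\le t\le2h$ have $p\gtrsim h^2$ and are moved at most $h$ by $T$. Hence the density of $X_1$ is $\gtrsim h^2$ on $\Sigma_{1/4}$, which is much larger than $p$. We obtain:
\begin{enumerate}
\item For $m=1$, the event $X_0\in\Sigma_{\sqrt h}$ gives $\mu\gtrsim h^4\cdot h^{5/2}=h^{13/2}$.
\item For $m=2$, the event $X_1\in\Sigma_{\sqrt h}$ gives $\mu\gtrsim h^2\cdot h^{5/2}=h^{9/2}$.
\item For $m\ge3$, the event $X_1\in\Sigma_{1/4}$ implies $|Y_2|\le1/2$, and the trap gives $\mu\gtrsim h^2\cdot h^2=h^4$.
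\end{enumerate}

Next apply Lemma~\ref{lem:three} with $v=he_1$. Suppose that $\bigl||y|-3\bigr|\le ch$ and $\bigl|y/|y|-e_1\bigr|\le c$. The values of $G/h^2$ at $y$, $y+v$, $y+2v$ are then within $O(c+h)$ of $0$, $1$, $4$. For small $c$, the positive part in the lemma is $\gtrsim h^2$ on this set, whose volume is $\asymp h$. Thus $\norm{q-p}_2^2\gtrsim h^5$.

\paragraph{A Fresnel lens.}
Let $G=h^{2\beta}g(|x|^2/h^2)$, where $g$ is smooth, positive and $1$-periodic, with $g(u)=e^{-u}$ on $[0,1/2]$. The derivatives of $G$ of order $k$ are $O(h^{2\beta-2k})$, so its $C^\beta$ norm is bounded by interpolation. We have $T=0$ on a union of shells of total volume $\asymp1$. For $m=1$ this gives $\mu\gtrsim h^{2\beta}$.

\paragraph{Stripes.}
Let $G=h^\beta g(x\cdot e_1/h)+V$. Here $g\ge0$ is smooth and $1$-periodic, with $g=0$ on $[0,1/2]$ and $g=1$ on $[0.6,0.9]$. Within $\{3\le|x|\le4\}$, the stripes corresponding to $[0.6,0.9]$ have mass $\asymp h^\beta$, and the score is $O(1)$ on them. From there, with probability $\gtrsim1$, $X_1$ falls inside a stripe where $g=0$ and so $T=0$. Hence $\mu\gtrsim h^\beta$ for every $m\ge2$.

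Apply Lemma~\ref{lem:three} with $v=he_1/2$, at the points of this annulus with $y\cdot e_1/h\in[0.1,0.4]$ modulo $1$. It gives $\norm{q-p}_2^2\gtrsim h^{2\beta}$.

\paragraph{The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:clip}.}
By \eqref{eq:spike}, the three examples give $\sup_p\norm{q-p}_2^2\gtrsim h^a$. The two uses of Lemma~\ref{lem:three} give more: for each $h\le h_0$, one positive $p\in\cP$ is at distance $\gtrsim h^\gamma$ from all Gaussian mixtures of every bandwidth $h'\ge h$. Taking $h=h_0$ handles the large bandwidths in Theorem~\ref{thm:main}.

For Theorem~\ref{thm:clip}, take this density at $h_n=n^{-1/(2\gamma+d)}$. Bandwidths above $h_n$ have squared bias $\gtrsim h_n^{2\gamma}$. By \eqref{eq:bv}, smaller bandwidths have MISE $\gtrsim(nh_n^d)^{-1}=h_n^{2\gamma}$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:step}]
The variance and the case $h\ge h_0$ are handled as above. It remains to show that the squared bias can be made $\gtrsim h^4$. If $\delta\in[h^2/4,h^2]$, the ring with $\varepsilon=\delta/3$ gives $h^{13-d}\ge h^4$.

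Otherwise take $p=\varphi_\sigma$ with $\sigma^2\in\{1,2\}$. Then $q$ is a centered Gaussian with variance $\sigma^2+h^2-2\delta+\delta^2/\sigma^2$. If the error in the variance were at most $h^2/4$ for both choices, subtraction would give $|\delta|\le h$, and then $\delta\in[h^2/4,h^2]$. So one of the two choices has $\norm{q-p}_2\gtrsim h^2$.
\end{proof}

\subsection{The Fixed Density}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $p_*(x)\propto g(|x|^2)$, so that $T(x)=\bigl(1+h^2(\log g)'(|x|^2)\bigr)x$. Let $U$ be the smallest positive multiple of $\pi$ with $e^{U-1}\ge20\Lambda$. Then $e^U\asymp\Lambda$. On $[U-1,U+1]$, the function $\exp(-e^u)$ and its derivative are $O(h^{10})$.

For $t=|x|-\sqrt U=O(h)$, we have
\[
g(|x|^2)=4Ue^{-U}t^2(1+o(1))+O(h^{10}).
\]
Lemma~\ref{lem:three}, applied as for the ring, gives $\norm{q-p_*}_2^2\gtrapprox h^5$. Applied at $h_0$, it also covers all larger bandwidths. If $d\le b_*$, then $2b_*-d\ge5$ and we are done. Assume that $d>b_*$.

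For $|x|^2=U+u$ with $h^2\le|u|\le1$, we have
\[
T(x)=\bigl(1+2h^2/u+O(h^2)\bigr)x .
\]
So $|T|\lesssim h$ on the shell $\Sigma=\{2h^2\le-u\le2h^2+h^3/U\}$. Its volume is $\gtrapprox h^3$, and $p_*\gtrapprox h^4$ on it. This gives $\mu\gtrapprox h^7$ for $m=1$.

Points with $h\le t\le2h$ have $p_*\gtrapprox h^2$ and are moved $O(h)$ by $T$. Thus $X_1$ has density $\gtrapprox h^2$ on $\Sigma$, and $\PP(|Y_2|\le Ch)\gtrapprox h^5$. The score is bounded near the origin, so the remaining steps have length $O(h)$ with probability $\gtrsim1$. This gives $\mu\gtrapprox h^5$ for $m\ge2$. In both cases $\mu h^{-d}\to\infty$, and \eqref{eq:spike} applies.
\end{proof}

\section{Proof of the Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:clip}}\label{sec:proof}

By \eqref{eq:bv}, only the bias remains. We first show that the score is large only in thin layers or where $p$ is nearly flat. This suffices for the clipped estimator. We then bound the collisions among points that take long steps. Throughout, a \emph{$t$-cube} is a cube of the grid with side $t$.

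\subsection{Where the Score Is Large}

Fix a unit cube $D=z+[0,1)^d$, with $z\in\mathbb Z^d$. Multiply $p$ by a smooth cutoff that equals one within distance $1$ of $D$ and vanishes beyond distance $2$, and divide by $Ce^{-|z|}$. This gives $f\ge0$ with $\norm f_{C^\beta}\le1$, whose score is $s$ within distance $1$ of $D$. Our estimates for $f$ are uniform in $z$. Summing them with the weights $e^{-|z|}$ gives the same estimates for $p$.

Let $|\nabla^kf|=\sup_{|e|=1}|\partial_e^kf|$, and define
\[
E_r=\{f<r|\nabla f|\},\qquad W_r=f+r|\nabla f|+r^2|\nabla^2f|,\qquad
\varrho=\max_{0\le k\le k_*}|\nabla^kf|^{1/(\beta-k)}\le1 .
\]
The sets $E_r$ increase with $r$, and $E_r=\{|s|>1/r\}$ near $D$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\nabla^kf(y)|\lesssim(\varrho(x)+|x-y|)^{\beta-k}\qquad(0\le k\le k_*).
\end{equation}
Thus $\varrho(y)\lesssim\varrho(x)+|x-y|$. By symmetry, $\varrho\asymp\varrho(x)$ on $B(x,c_0\varrho(x))$ when $c_0$ is small.

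\begin{lemma}\label{lem:geo}
For a small enough constant $c_0<1/2$, the following hold.
\begin{enumerate}
\item[(a)] If $x\in E_t$, then on $B(x,t)$ we have $W_t\lesssim t^2\sup_{B(x,2t)}|\nabla^2f|\lesssim t^2(\varrho(x)+t)^{\beta-2}$.
\item[(b)] If $0<r\le t\le c_0\varrho(x)$, then $E_r\cap B(x,t)$ meets $O((t/r)^{d-1})$ of the $r$-cubes. In particular, its volume is $O(rt^{d-1})$.
\item[(c)] For $0<r\le1$, we have $\norm{W_r\one_{E_r\cap D}}_2\lesssim r^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ be the supremum. Moving a distance $2t$ against the gradient gives
\[
0\le f(x)-2t|\nabla f(x)|+2t^2A\le-t|\nabla f(x)|+2t^2A .
\]
Hence $f(x)<t|\nabla f(x)|\le2t^2A$. Now use Taylor's formula and \eqref{eq:taylor}.

(b) Put $\rho=\varrho(x)$, and let $k$ attain the maximum defining it. If $k=0$, then $f\asymp\rho^\beta$ and $|\nabla f|\lesssim\rho^{\beta-1}$ on $B(x,t)$, so the set is empty for small $c_0$.

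Let $k\ge1$. Choose unit vectors $u_1,\dots,u_d$, with determinant $\gtrsim1$ in absolute value, near a direction maximizing $|\partial_e^kf(x)|$. On $B(x,c_1\rho)$, the oscillation of $\nabla^kf$ is $O(c_1^{\beta-k_*}\rho^{\beta-k})$. For a small constant $c_1$, therefore, $|\partial_{u_i}^kf|\asymp\rho^{\beta-k}$ on this ball for every $i$. We take $c_0\le c_1/2$.

Let $g$ be the restriction of $f$ to a chord of this ball in direction $u_i$. By Rolle's theorem, $g,\dots,g^{(k-1)}$ have at most $k^2$ zeros in total. Suppose that $\tau$ is farther than $R$ from these zeros and from the ends of the chord. Let $I_j$ be the interval with center $\tau$ and radius $2^{j-k}R$.

We claim that $|g^{(j)}|$ varies by a bounded factor on $I_j$. This holds for $j=k$. Suppose that $|g^{(j+1)}|\asymp A$ on $I_{j+1}$. Since $g^{(j)}$ has no zero there, $|g^{(j)}|\gtrsim RA$ on $I_j$, while its oscillation is $O(RA)$. This proves the claim by downward induction. The last step gives $|g'(\tau)|\lesssim g(\tau)/R$.

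Consequently, for every $R>0$, the set $\{|g'|>g/R\}$ has length $O(R)$. Applying Fubini's theorem in each direction $u_i$ gives
\begin{equation}\label{eq:vol}
\operatorname{vol}(E_R\cap B(x,2t))\lesssim Rt^{d-1}.
\end{equation}

To count cubes, let $y\in E_r\cap B(x,t)$. Let $\Pi$ be the Taylor polynomial of degree $k_*$ of $u\mapsto f(y+ru)$ at $0$, and let $A$ be its largest coefficient in absolute value. Then
\[
A\gtrsim r^k\rho^{\beta-k}\ge c_0^{-(\beta-k_*)}r^\beta,
\]
while the Taylor remainder is $O(r^\beta)$ in $C^1(B(0,1))$. Since $0\le\Pi(0)<|\nabla\Pi(0)|$, some nonconstant coefficient has size $\gtrsim A$. So $|\nabla\Pi|\gtrsim A\gtrsim|\Pi|$ on a ball of radius $\gtrsim1$ inside $B(0,1)$. For small $c_0$ it follows that $\operatorname{vol}(E_{Cr}\cap B(y,r))\gtrsim r^d$. Choose one such $y$ in each cube being counted. The balls $B(y,r)$ have bounded overlap, and \eqref{eq:vol} gives (b).

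(c) Where $\varrho\le2r/c_0$, we have $W_r\lesssim r^\beta$. For each dyadic $\rho\ge r/c_0$, take a maximal $c_0\rho$-separated subset of $D\cap\{\rho<\varrho\le2\rho\}$, and let $N_\rho$ be its size. The balls of radius $c_0\rho/2$ about its points are disjoint, and $\varrho\asymp\rho$ on them. Therefore $\sum_\rho N_\rho\rho^d\lesssim1$. By (a) and (b),
\[
\int_{E_r\cap D}W_r^2\lesssim r^{2\beta}+\sum_\rho r^5\rho^{2\beta-5}N_\rho\rho^d\lesssim r^{2\beta}+r^5 .\qedhere
\]
\end{proof}

\subsection{The Clipped Estimator}

In this subsection, $W_r$ and $E_r$ are formed from $p$. Summing Lemma~\ref{lem:geo}(c) over unit cubes gives $\norm{W_r\one_{E_r}}_2\lesssim r^\gamma$. Put
\[
\Psi=p|\tilde s|^3+|\nabla p||\tilde s|^2+|\nabla^2p||\tilde s| .
\]
On $\{1/r<|\tilde s|\le2/r\}\subset E_r$ we have $\Psi\lesssim r^{-3}W_r$. On $\{|\tilde s|\le1\}$ we have $\Psi\le W_1$. Sum over dyadic $r\in[h,1]$, and note also that $p\tilde s=\nabla p$ outside $E_h$. This yields
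\begin{equation}\label{eq:psi}
\norm\Psi_2\lesssim h^{\gamma-3},\qquad\norm{\nabla p-p\tilde s}_2\lesssim h^{\gamma-1}.
\end{equation}

Let $A=p\tilde s\tilde s^\top$. Almost everywhere on $\{p>0\}$,
\[
|\nabla\tilde s|\lesssim\frac{|\nabla s|}{\max(1,h|s|)},\qquad p|\nabla s|\lesssim|\nabla^2p|+|\nabla p||s|.
\]
So $|\nabla A|\lesssim\Psi$ there. Since $\Psi$ is bounded and $|A|\le p/h^2$, the field $A$ is Lipschitz on $\R^d$, and $|\nabla A|\lesssim\Psi$ almost everywhere.

Let $\tilde P$ be the clipped transition density. Its shifts have length at most $h/2$, so we may expand $\varphi_h$ to second order:
\begin{align*}
p\tilde P-p={}&\Bigl[\bigl(\varphi_h-\tfrac{h^2}2\Delta\varphi_h\bigr)*p-p\Bigr]
+\frac{h^2}2\sum_i\partial_i\varphi_h*(\partial_ip-p\tilde s_i)\\
&+\frac{h^4}8\sum_{i,j}\partial_i\varphi_h*\partial_jA_{ij}+O\bigl(h^3\varphi_{2h}*\Psi\bigr).
\end{align*}
The kernel in the first term has integral one and vanishing first and second moments. By Taylor's formula and the weight in the definition of $\cP$, that term has $L^2$ norm $O(h^{\min(\beta,3)})$. The other three terms are $O(h^\gamma)$ in $L^2$, by \eqref{eq:psi}, Young's inequality and $\norm{\nabla\varphi_h}_1\lesssim1/h$.

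Finally, $\tilde P(x,y)\lesssim\varphi_{2h}(y-x)$, so $\tilde P$ is bounded on $L^2$. Telescoping gives
\begin{equation}\label{eq:clip}
\norm{p\tilde P^m-p}_2\lesssim h^\gamma .
\end{equation}
This completes the proof of Theorem~\ref{thm:clip}. \qed

\subsection{Counting Collisions}

For a finite measure $\nu$, let $[\nu]=(\sum_J\nu(J)^2)^{1/2}$, where $J$ runs over the $h$-cubes. This is a Hilbert seminorm. On positive measures it is monotone and at most the total mass. Gaussian decay gives
\begin{equation}\label{eq:bracket}
\norm{\varphi_h*\nu}_2^2=\iint\varphi_{\sqrt2h}(y-y')\,d\nu(y)\,d\nu(y')\lesssim h^{-d}[\nu]^2 .
\end{equation}

We return to $f$ and $D$. Let $t\le1$, and let $Q$ be a $t$-cube that meets $D$, with center $x_Q$. Call $Q$ \emph{active} if it is within distance $t$ of $E_t$. Call it \emph{flat} if $\varrho(x_Q)\le C_0t$, where $C_0$ is a large constant. Otherwise its \emph{type} is the dyadic number $\rho$ with $\rho<\varrho(x_Q)\le2\rho$. By \eqref{eq:taylor} and Lemma~\ref{lem:geo}(a),
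\begin{equation}\label{eq:height}
f\lesssim t^\beta\ \text{ on flat cubes},\qquad f\lesssim t^2\rho^{\beta-2}\ \text{ on active cubes of type }\rho .
\end{equation}
For a cube of type $\rho$, put $B_Q=B(x_Q,c_0\rho)$. On this ball $\varrho\asymp\rho$. If $\beta>3$, then also $|\nabla^3f|\le M:=C\rho^{\beta-3}$ there.

\begin{lemma}\label{lem:sum}
Let $\ell\ge\max(h,t)$ and $\bar\ell=\min(\ell,1)$. Let $\nu=\sum_Q\nu_Q$ be a sum over some of the $t$-cubes meeting $D$, with $[\nu_Q]\le wt^d$. If $\ell\le1/2$, assume that each $\nu_Q$ is supported within $O(\ell)$ of $Q$. Then $[\nu]^2\lesssim w^2\bar\ell^{\,d}$. If all the cubes are active and of type $\rho$, then
\[
[\nu]^2\lesssim\frac{w^2t^2\bar\ell^{\,d}}{\rho\min(\ell,\rho)} .
\]
\end{lemma}
\begin{proof}
Each inner product of two summands is at most $w^2t^{2d}$, and it vanishes unless the cubes are within $O(\bar\ell)$ of each other. There are $O(t^{-d})$ cubes, each with $O((\bar\ell/t)^d)$ such neighbors. This proves the first bound.

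For the second, cover by balls of radius $c\min(\ell,\rho)$ and apply Lemma~\ref{lem:geo}(b). Each cube has $O(\bar\ell^{\,d}t^{1-d}/\min(\ell,\rho))$ neighbors. The same count with $\ell=1$ shows that there are $O(t^{1-d}/\rho)$ cubes in all.
\end{proof}

The next lemma is the source of the half-integers $13/2$ and $9/2$. It says that, where $f$ is close to a quadratic, the score step concentrates mass no more than a fold does. Put $S_r=\{1/r<|s|\le2/r\}$.

\begin{lemma}\label{lem:fold}
There is a constant $C_1=C_1(d)$ with the following property. Let $\beta>3$ and $\eta=r/h\le1$. Let $Q$ be an $r$-cube on which $s$ is the score of $f$ and $|\nabla^3f|\le M$, where $M>0$. Suppose that $Q$ is \emph{regular}, meaning that $\sup_QW_r\ge C_1r^3M$. Then
\[
\bigl[T_\#(\one_{Q\cap S_r}dx)\bigr]\lesssim r^d\sqrt{\eta\log(2/\eta)} .
\]
\end{lemma}
\begin{proof}
Rescale $Q$ to a unit cube, and $f$ to a function $F$ with $\sup(F+|\nabla F|+|\nabla^2F|)=1$. Then $|\nabla^3F|\le1/C_1$, and $S_r$ becomes $S=\{F<|\nabla F|\le2F\}$.

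On a line, let $g$ be the restriction of $F$, and put $v=g'/g$. If two points of $Q$ have images in the same $h$-cube, their scores differ by $O(1/h)$. If they lie on this line, their values of $v$ therefore differ by $O(\eta)$.

We will cover $S$ by $d+1$ sets and choose a direction for each. By Minkowski's integral inequality, it suffices to cover the trace of each set on each line in its direction by $O(1)$ sets $I$ satisfying
\begin{equation}\label{eq:pairs}
\operatorname{area}\{(\tau,\tau')\in I^2:|v(\tau)-v(\tau')|\le C\eta\}\lesssim\eta\log(2/\eta).
\end{equation}
We choose a small $\kappa=\kappa(d)$ first, and then a large $C_1$.

\emph{The set $S\cap\{F<\kappa\}$.} Suppose that it contains a point $x$. Then $F(x)+|\nabla F(x)|\le3\kappa$, so Taylor's formula and the normalization force $|\nabla^2F(x)|\gtrsim1$. Hence there is a unit vector $e$ with $|\partial_e^2F|\ge c_2(d)$ on the whole cube.

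On a line in direction $e$, the trace $I$ lies in $\{|g'|\le2\kappa\}$, which is an interval. For $|\zeta|\le2$, the derivative of $g'-\zeta g$ on this interval has absolute value at least $c_2-4\kappa\ge c_2/2$. Since $g\le1$, the set $I\cap\{|v-\zeta|\le C\eta\}$ has length $O(\eta)$. Taking $\zeta=v(\tau')$ proves \eqref{eq:pairs}.

\emph{The sets $S\cap\{F\ge\kappa,\ |\partial_iF|\ge F/\sqrt d\}$.} Use the direction $e_i$. Cover the trace by $O(1)$ intervals that meet it, of a small length depending only on $\kappa$ and $d$. On each of them, $g\ge\kappa/2$, the derivatives $v'$ and $v''$ are bounded in terms of $\kappa$, and $c_3\le|v|\le3$ with $c_3=1/(2\sqrt d)$. Now
\[
v''+3vv'+v^3=g'''/g,
\]
and the right side is at most $2/(\kappa C_1)\le c_3^3/2$ in absolute value. So $|v''|+9|v'|\ge c_3^3/2$. Since the interval is short and $v'$ is Lipschitz, either $|v'|\gtrsim1$ throughout it or $|v''|\gtrsim1$ throughout it.

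In the first case, \eqref{eq:pairs} is immediate. In the second, split the interval at the point $\tau_0$ that minimizes $|v'|$. On each side, $|v(\tau)-v(\tau')|\gtrsim|\tau-\tau'||\tau-\tau_0|$. The area in \eqref{eq:pairs} is then $\lesssim\int_0^1\min(1,\eta/u)\,du\lesssim\eta\log(2/\eta)$.
\end{proof}

\subsection{The Unclipped Estimator}

Run the clipped and unclipped chains with the same $X_0$ and the same noise. They agree outside the event
\[
\mathcal B=\{|s(X_k)|>1/h\text{ for some }0\le k<m\}.
\]
Give $X_0$ the unnormalized law $f\one_D$. Let $\nu$ and $\tilde\nu$ be the laws of $Y_m$ in the unclipped and clipped chains, restricted to $\mathcal B$. By \eqref{eq:clip}, \eqref{eq:bracket} and summation over $D$, it suffices to prove that
\begin{equation}\label{eq:goal}
[\nu]^2+[\tilde\nu]^2\lessapprox h^{2\beta+d}+h^{5+d}+h^{2b}.
\end{equation}
We will split these measures into $O(\Lambda^2)$ pieces and bound each piece separately.

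The event $\max_k|Z_k|>\Lambda$ has probability smaller than any power of $h$, so we discard it. Put $H=2mh\Lambda$. Up to the first time that $|s(X_k)|>1/h$, the chain stays within $H$ of $X_0$. On $\mathcal B$, therefore, the $H$-cube containing $X_0$ is active.

The clipped chain stays within $H$ of $X_0$ throughout. Apply Lemma~\ref{lem:sum} with $t=\ell=H$, using \eqref{eq:height}. The flat cubes give $H^{2\beta+d}$, and the cubes of type $\rho\in[H,1]$ give $H^{5+d}\rho^{2\beta-5}$. This proves \eqref{eq:goal} for $\tilde\nu$.

\paragraph{One step.}
Here $\nu\le T_\#(f\one_{D\cap E_h})$. Split $E_h$ into the sets $S_r$, for $r=h,h/2,h/4,\dots$. By Lemma~\ref{lem:geo}(a), those with $r<h^4$ have total mass $O(h^8)$, which is negligible in \eqref{eq:goal}. Points of $S_r$ move at most $\ell=h^2/r$. We apply Lemma~\ref{lem:sum} with $t=r$.

The flat cubes contribute $r^{2\beta}\bar\ell^{\,d}\le h^{2\beta+d}+h^{4\beta}$. For active cubes of type $\rho$, we may take $w\lessapprox r^2\rho^{\beta-2}\theta$, where
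\[
\theta=1\quad(\beta\le3),\qquad\theta=\sqrt{r/h}+r/\rho\quad(\beta>3).
\]
For $\beta\le3$, this is \eqref{eq:height}. For $\beta>3$, the regular cubes are handled by \eqref{eq:height} and Lemma~\ref{lem:fold}, and $f\lesssim r^3\rho^{\beta-3}$ on the others. Up to logarithms, the contribution is at most
\begin{equation}\label{eq:one}
\frac{r^6\rho^{2\beta-5}\theta^2\bar\ell^{\,d}}{\min(\ell,\rho)},\qquad r=h^2/\ell,\quad \ell\ge h,\quad r\le\rho\le1 .
\end{equation}

For $\ell\le1$, the logarithm of \eqref{eq:one} is convex in $(\log\ell,\log\rho)$. It is therefore enough to check the vertices
\[
(\ell,\rho)=(h,h),\quad(h,1),\quad(1,h^2),\quad(1,1).
\]
The values there are of order at most $h^{2\beta+d}$, $h^{5+d}$, $h^{4\beta}$ and $h^{12}\theta^2$. The last is at most $h^{4\beta}$ if $\beta\le3$, and is $O(h^{13})$ if $\beta>3$.

For $\ell\ge1$, the expression is $r^6\rho^{2\beta-6}\theta^2$ with $r\le h^2$. Its maximum is at $\rho=r$ or $\rho=1$, and it obeys the last two bounds. This proves \eqref{eq:goal} for $m=1$.

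\paragraph{Several steps.}
Let $m\ge2$, and classify trajectories by the $H$-cube $Q$ containing $X_0$. The flat cubes have total mass $\lessapprox h^\beta\le h^b$, which is acceptable.

Split the other trajectories by the type $\rho$ of $Q$, and by the largest $\ell\in\{h,2h,4h,\dots\}\cap(0,1]$ such that $\max_{k<m}h^2|s(X_k)|>\ell$. If $\ell\le1/2$, the total displacement is $O(\Lambda\ell)$. Fix $\rho$ and $\ell$, and let $\nu_Q$ be the corresponding part of $\nu$ that starts in $Q$. We claim that
\begin{equation}\label{eq:claim}
[\nu_Q]\lessapprox H^dh^2\rho^{\beta-2}\Bigl(\frac h{\min(\ell,\rho)}\Bigr)^\sigma,
\end{equation}
with $\sigma=1$ in all cases, and with $\sigma=3/2$ if $m=2$ and $\beta>3$.

Given the claim, Lemma~\ref{lem:sum} bounds the contribution, up to logarithms, by
\[
h^{6+2\sigma}\rho^{2\beta-5}\ell^d\min(\ell,\rho)^{-1-2\sigma},\qquad h\le\ell,\rho\le1 .
\]
By convexity again, we check $(\ell,\rho)=(h,h),(h,1),(1,h),(1,1)$. The values are $h^{2\beta+d}$, $h^{5+d}$, $h^{2\beta}$ and $h^{6+2\sigma}$. This gives \eqref{eq:goal}, so it remains to prove the claim.

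\paragraph{Proof of \eqref{eq:claim} with $\sigma=1$.}
Put $\ell'=\min(\ell,c_0\rho/(4m))$ and $r'=h^2/\ell'$. For large $C_0$ we have $\ell'\ge h$, so $r'\le h$. Let $k<m$ be the first time that $h^2|s(X_k)|>\ell'$. Up to this time the chain stays in $B(x_Q,c_0\rho/4)$, and $X_k\in E_{r'}$.

By Lemma~\ref{lem:geo}(a) and (b), the trajectories with $k=0$ have mass
\begin{equation}\label{eq:first}
\lesssim r'^2\rho^{\beta-2}\cdot r'H^{d-1}\lesssim H^dh^2\rho^{\beta-2}(h/\ell')^3 .
\end{equation}
For $k\ge1$, condition on the past. Then $X_k$ has density $O(h^{-d})$, and on the retained event it lies in $B(Y_k,H)$. When $Y_k\in B_Q$, Lemma~\ref{lem:geo}(b) shows that
\begin{equation}\label{eq:hit}
\PP\bigl(X_k\in E_{r'}\cap B(Y_k,H)\mid X_0,\dots,X_{k-1}\bigr)\lesssim r'H^{d-1}h^{-d}\lessapprox h/\ell' .
\end{equation}
By \eqref{eq:height}, the initial mass of $Q$ is $\lessapprox H^dh^2\rho^{\beta-2}$. Summing over $k$ proves the claim with $\sigma=1$.

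\paragraph{Proof of \eqref{eq:claim} with $\sigma=3/2$.}
Let $m=2$ and $\beta>3$. The case $k=0$ is covered by \eqref{eq:first}. Otherwise $X_1\in S_r\cap B(Y_1,H)$ for some $r=2^{-i}h^2/\ell$, $i\ge0$. We distinguish whether the $r$-cube containing $X_1$ is regular, with $M=C\rho^{\beta-3}$.

\emph{Regular cubes.} Condition on $X_0$. For each $r$, there are $O((H/r)^{d-1})$ relevant cubes, and $X_1$ has density $O(h^{-d})$. By Lemma~\ref{lem:fold}, this part of the conditional law of $Y_2$ has seminorm
\[
\lesssim\sum_rh^{-d}(H/r)^{d-1}r^d\sqrt{(r/h)\log(2h/r)}\lessapprox(h/\ell)^{3/2}.
\]
Integrating over $X_0\in Q$ gives the required bound.

\emph{Other cubes.} Here $|\nabla^2f(X_1)|\lesssim hM$, so $|\nabla^2f(y)|\lesssim(h+|y-X_1|)M$ on $B_Q$. We show that this forces $f(X_0)\lessapprox h^3M$. Put $j=h^2|s(X_0)|$.
\begin{itemize}
\item If $j\le H$, then $|X_0-X_1|\le H$. Lemma~\ref{lem:geo}(a) at $X_1\in E_H$ gives $f(X_0)\lesssim H^3M$.
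\item If $j>H$, then $|X_0-X_1|\le j$, and $X_0\in E_t$ with $t=2h^2/j\le h$. Lemma~\ref{lem:geo}(a) at $X_0$ gives $f(X_0)\lesssim t^2jM\lesssim h^3M$.
\end{itemize}
By \eqref{eq:hit}, these trajectories have mass
\[
\lessapprox H^dh^3\rho^{\beta-3}\,\frac h{\ell'}\le H^dh^2\rho^{\beta-2}(h/\ell')^2 .
\]
This proves \eqref{eq:claim} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Additional Discussion}

\paragraph{Connections to data sharpening.}
Moving observations to reduce bias predates SD-KDE \citep{samiuddin,choihall}, and \citet{hallminnotte} obtain bias expansions of arbitrarily high order in this way. Positive Gaussian mixtures also approximate to arbitrary order under integrability conditions on the derivatives of $\log p$ \citep{kruijer}. Theorem~\ref{thm:clip} gives the limit when such conditions are dropped. \citet{turner} prove lower bounds for equally weighted univariate KDEs, also using regions of low density. Their obstruction is the finite number of centers, whereas our bias bounds persist with infinitely many.

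The closest precedent we know for a failed fourth-order expansion concerns variable bandwidths. There, observations in the tails receive very wide kernels and spoil the bias far away \citep{terrellscott,hallhumarron}. In SD-KDE the distant observations keep their narrow kernels and can all arrive at one place. This is why the bias exponent depends on the dimension and can become negative.

\paragraph{Connections to Langevin discretization.}
Large drifts are known to destabilize the Euler scheme \citep{robertstweedie,hjk}. Truncating the drift is an established remedy, used by \citet{robertstweedie} and, near the nodes of a wave function, by \citet{umrigar}. Our contribution on clipping is its optimal rate. The bias bounds in Theorem~\ref{thm:main} can also be read as the sharp worst-case $L^2$ error of $m$ unadjusted Langevin steps started at the target.

\paragraph{Origins of the techniques.}
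Folds and caustics of gradient maps are classical in optics and cosmology \citep{arnold}. Lemma~\ref{lem:geo}(a) is a local form of the inequality of \citet{glaeser}. The scale $\varrho$ follows the decomposition of nonnegative functions in \citet{feffermanphong}. The last step of Lemma~\ref{lem:fold} is a sublevel estimate of van der Corput type.

\section{Conclusion}

For sufficiently smooth targets, the worst-case MISE of SD-KDE with the exact score is, up to logarithms, $n^{-5/(d+5)}$ for $d\le8$ and $n^{-(13-d)/13}$ for $8\le d\le12$. It does not tend to zero for $d\ge13$. Additional Langevin steps lower this critical dimension to $9$ and then to $8$. One clipped step attains $n^{-5/(d+5)}$ in every dimension, which is the best that independent movement of the observations can achieve with a Gaussian kernel.

\paragraph{Limitations.}
The bounds in Theorem~\ref{thm:main} differ by a power of $\log(1/h)$. We treat the Gaussian kernel, a fixed number of steps and the exact score; the variant that estimates the score by a pilot KDE is not covered. The spikes carry little mass, so the critical dimensions are specific to the $L^2$ loss. Finally, our lower bounds concern these families of estimators. Signed kernels, for example, attain $n^{-2\beta/(2\beta+d)}$ on $\cP$.

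\end{document}
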